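# How Thin Can the Blanket Be Spread? Lower Bounds for Differentially Oblivious Shuffling with Ideal Encryption and a Corrupted Majority

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *differentially oblivious* shuffle gives a server the multiset of $n$ users' inputs while hiding, up to parameters $(\epsilon,\delta)$, whether two honest users have exchanged inputs. Gordon, Katz, Liang, and Xu achieve this with $O(n\log n)$ communication for constant $\delta>0$, against any constant fraction of statically corrupted semi-honest users. They assume ideal encryption and unobserved traffic between honest users.

We prove lower bounds for all perfectly correct protocols in this setting, with encryption modeled symbolically. Suppose that $\epsilon$ is constant, the corrupted fraction is a constant above $1/2$, and there are at least $n$ possible inputs. Then $\delta=0$ forces $\Omega(n^2)$ expected communication. Adaptive corruption without erasures forces the same cost, even for a small constant $\delta$. For static corruption and small $\delta>0$, the bound is $\Omega(n\cdot\min\{n,\log n\cdot\log(1/\delta)\})$.

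We also give two protocols without encryption, for domains of size at most $n$. The first matches the pure and adaptive bounds up to a logarithmic factor. The second tolerates adaptive corruption of any constant fraction below $1/2$, with negligible $\delta$ and $\tilde O(n^{7/4})$ communication. The threshold $1/2$ in the adaptive bound is therefore sharp.

## 1 Introduction

In the *shuffle model* of differential privacy, a trusted party strips the users' randomized reports of their origins before a server sees them. Each report is then covered by the noise in all the others, the "privacy blanket" of Balle et al. [4]. Gordon et al. [17] showed that the users can replace the trusted party by a protocol that is only *differentially oblivious*: exchanging two honest inputs changes the adversary's view by at most $(\epsilon,\delta)$, in the sense of differential privacy.

Their protocol is onion routing along paths of length $O(\log(1/\delta))$. On inputs of $O(\log n)$ bits it communicates $O(n\log n\cdot\log^2(1/\delta))$ bits and tolerates any constant fraction of corruptions. It has two limitations. A path may consist of corrupted users alone, so $\delta$ is positive. An adaptive adversary can follow a path hop by hop, so corruptions must be static.

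It is not clear that other protocols share these limitations. The usual attack on a sparse protocol corrupts all neighbors of one user. When honest traffic is unobserved, however, the adversary cannot locate those neighbors, and cannot tell when it has them all. Indeed, Section 4.1 achieves $\delta=0$ with a constant expected number of (long) messages per user.

**Our contributions.** We show that both limitations are inherent when a majority is corrupted and ideal encryption is the only cryptographic tool. Let $D$ be the input domain. The table gives the expected number of bits per user for $|D|\le n$, constant $\epsilon>0$, and $\delta$ below a small constant. Headers have $\Theta(\log n)$ bits, the corrupted fraction $\alpha<1$ is constant, and lower bounds omit an additive $-1$.

| Corruptions | Lower bound | Upper bound |
|---|---|---|
| static, $\alpha>1/2$, $\delta>0$ | $\Omega(\min\{\lvert D\rvert,\ \log n\log\frac1\delta\})$, Thm. 3.7 | $O(\log n\log^2\frac1\delta)$ [17] |
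| static, $\alpha>1/2$, $\delta=0$ | $\Omega(\lvert D\rvert)$, Thm. 3.7 | $O(\lvert D\rvert\log n)$, Thm. 4.2 |
| adaptive, $\alpha>1/2$ | $\Omega(\lvert D\rvert)$, Thm. 3.1 | $O(\lvert D\rvert\log n)$, Thm. 4.2 |
| adaptive, $\alpha<1/2$, $\delta\ge2^{-n}$ | | $O(\lvert D\rvert^{3/4}\log n\log\frac n\delta)$, Thm. 4.3 |

The lower bounds allow unbounded local computation, polynomially many rounds, dummy traffic, secret sharing, and arbitrary nesting and copying of ciphertexts. They decay as $e^{-3\epsilon}$. Thus, for $|D|\ge n$, pure obliviousness against such a majority costs $n^{2-o(1)}$ bits whenever $\epsilon=o(\log n)$.

The bounds do not cover stronger tools, such as rerandomizable or homomorphic encryption, or the use of pseudorandomness against bounded adversaries. We leave open the cost of $\delta=0$ with an honest majority, and the factor $\log(1/\delta)$ in the first row.

### 1.1 Related Work

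**Differentially oblivious shuffling.** Zhou and Shi [19] and Zhou et al. [20] sharpened the amplification theorem of [17]. Balle, Bell, and Gascón [3] gave efficient shuffles against static corruptions, using the homomorphic properties of ElGamal encryption. Ando et al. [2] proved lower bounds for onion routing against active adversaries who observe all traffic, in a regime where polylogarithmic cost per user suffices. We know of no earlier polynomial per-user lower bound for differentially oblivious shuffles that may use encryption and unobserved channels.

**Lower bounds for secure computation.** The closest work is that of Damgård, Larsen, and Nielsen [12]. They exhibit circuits with $g$ gates whose statistically secure evaluation by $n=2t+1$ parties takes $\Omega(ng)$ bits. We borrow the division of the parties into two halves and one further party. We also use a cut-and-paste argument of the kind in Chor and Kushilevitz [11], and the observation of McGregor et al. [18] that a differentially private transcript leaves each input unpredictable given the others. These arguments concern protocols without encryption. They cannot extend unchanged, since onion routing would violate the resulting bound. Our main step is to show that a few adaptive corruptions remove the advantage that encryption gives.

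**Adaptive corruption.** Chandran et al. [10] use hidden channels and cryptographic assumptions to obtain adaptive security with few neighbors per party. Boyle et al. [8] prove that parallel broadcast against malicious adaptive adversaries, without private setup, needs a well-connected communication graph. Canetti et al. [9] study when static security implies adaptive security. Lemma 3.6 is a version of the standard guessing argument for that question.

## 2 Definitions

**Shuffle protocols.** There are $n$ users, with inputs $y_1,\dots,y_n$ in a finite set $D$, and a server. The parties have independent, discrete private coins and communicate in synchronous rounds over private channels. In each round a party processes the previous round's messages and then sends at most one message to each other party. A *shuffle protocol* always ends with the server outputting the multiset of inputs.

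**Ideal encryption.** We formalize the ideal encryption of [17] in the symbolic style of Dolev and Yao [14]. A *ciphertext* is an abstract name tagged with its *addressee*, the party whose key it is under. A *packet* is a bit string together with a finite list of ciphertexts. Messages and plaintexts are packets.

A party may encrypt a packet for any addressee, which creates a fresh ciphertext, and may decrypt ciphertexts addressed to itself. It may use only the ciphertexts it *holds*: those it created, and those listed in a packet it received or decrypted. It can read addressees and compare names for equality, but otherwise its behavior does not depend on names. In particular, a ciphertext does not show who created it. There is no other setup.

A ciphertext *occurs in* a packet if it is listed there or, recursively, occurs in the plaintext of a listed ciphertext.

**Communication.** Fix a header length $\kappa\ge\log_2(n+1)$, and assume there are at most $2^\kappa$ rounds. The *size* of a packet is $\kappa$, plus the length of its bit string, plus the sizes of the plaintexts of its listed ciphertexts. We write $\mathrm{cost}(\Sigma)$ for the expected total size of all messages of $\Sigma$, maximized over inputs.

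**Differential obliviousness.** Corrupted parties follow the protocol and erase nothing. The *history* of a party records its input, coins, messages, encryptions, and decryptions. The *view* of a coalition consists of its members' histories and, recursively, the plaintext of each ciphertext in the view that is addressed to a member. Views are taken up to renaming of ciphertexts. Nothing is seen of the traffic between other parties.

A *$(t,b)$-adversary* is computationally unbounded and starts with the view of the server and a fixed set of at most $t$ users. After the execution it corrupts up to $b$ more users, one at a time, choosing each from its current view.

**Definition 2.1.** *A shuffle protocol is* $(\epsilon,\delta)$-differentially oblivious (DO) *against $(t,b)$-adversaries if the following holds. Whenever $\mathbf y'$ is $\mathbf y$ with the inputs of users $i,j$ exchanged, and $\mathcal A$ is a $(t,b)$-adversary that never corrupts $i$ or $j$,*
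$$\Pr[\mathcal A\text{ accepts}\mid\mathbf y]\le e^\epsilon\cdot\Pr[\mathcal A\text{ accepts}\mid\mathbf y']+\delta .$$

The case $(t,0)$, which we call *$t$ static corruptions*, is the definition of [17]. We call the case $(0,t)$ *$t$ adaptive corruptions*. It covers every $(t',b)$ with $t'+b\le t$. It also covers corruptions made during the execution, since these can be replayed afterward.

## 3 The Cost of Spreading the Blanket

All our lower bounds follow from one theorem.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $\Sigma$ be a shuffle protocol with ideal encryption that is $(\epsilon,\delta)$-DO against $(n/2,b)$-adversaries, where $\delta\le e^{-2\epsilon}/24$. Then*
$$\mathrm{cost}(\Sigma)\ \ge\ c\,e^{-3\epsilon}\,n\cdot\min\{|D|,\ n,\ \kappa(b+1)\}-n .$$

So for $|D|\ge n$ and constant $\epsilon$, quadratic cost is already forced by $n/2$ static and $n/\log_2 n$ adaptive corruptions.

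**Overview of the proof.** We set one user aside as the *pivot* and divide the other parties into sides $L$ and $R$. We then define a record $T$ of the traffic between the sides, with two properties.

First, either side can compute $T$. Since $R$ can, $T$ hides an exchange between the pivot and a member of $L$, and likewise with the sides reversed. Three exchanges through the pivot exchange a member of $L$ with a member of $R$. Hence $T$ leaves $\Omega(\min\{n,|D|\})$ bits of uncertainty about which inputs lie in $L$.

Second, $T$ and the pivot's traffic together determine the multiset of inputs in $L$. The pivot's traffic must therefore supply all the missing bits.

Encryption puts these properties in conflict. The second requires $T$ to include the plaintexts that one side delivers to the other. But the delivering side may be relaying a ciphertext made by the pivot, which it cannot read. The receiving side cannot tell when this happens, so the sides cannot agree to leave such plaintexts out. Nor can a side open everything it relays, since that may take too many corruptions. We resolve the conflict by opening a ciphertext only at its *first* crossing. Every plaintext that a side then lacks comes from the pivot's messages, and there are few enough of these that it can corrupt their addressees.

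### 3.1 Notation and Preliminaries

Fix a pivot $i$. Partition the other users into sides $L$ and $R$ of sizes $\lfloor(n-1)/2\rfloor$ and $\lfloor n/2\rfloor$, and add the server to $R$. For a side $P$, let $P'$ be the other side. Let $I$ be the set of ciphertexts that occur in messages sent by $i$. Side $P$ *accounts for* a ciphertext if it lies in $I$ or was created by a member of $P$.

**The border record $T$.** Go through the messages between $L$ and $R$ in order of round, breaking ties by sender and receiver. For a message from $P$ to $P'$, write down its round, sender, and receiver, and *scan* it as follows.

1. Write down the packet: its bit string and its listed ciphertexts, with their addressees.
2. For each listed ciphertext that had not been written before, say that $P$ *introduces* it. If its addressee is in $P'$, scan its plaintext as a further packet from $P$ to $P'$.

**The pivot record $W$.** List the messages sent or received by $i$, with their rounds, senders, and receivers. For every ciphertext occurring in them, include its addressee, its plaintext, and a bit saying whether its creator is in $L$.

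We name ciphertexts $1,2,\dots$ in order of first appearance, first in $T$ and then in $W$.

**Lemma 3.2.** *For each side $P$:*

*(a) If $P$ introduces a ciphertext, then $P$ accounts for it.*

*(b) If a member of $P$ holds a ciphertext in round $\rho$, then either $P$ accounts for it or it was written to $T$ in scanning a round before $\rho$.*

*Proof.* Call a ciphertext *$\rho$-known* if it satisfies the conclusion of (b). We use induction on $\rho$, for both sides together.

For (b), follow a member's operations in round $\rho$ in order. A ciphertext listed in a message from its own side was held by the sender in round $\rho-1$. One listed in a message from $i$ lies in $I$. One listed in a message from $P'$ has been written to $T$. One that the member creates is accounted for.

It remains to consider the ciphertexts listed in the plaintext of some $C$ that the member decrypts. By induction $C$ is $\rho$-known, and there are three cases.

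- If $C\in I$, they lie in $I$ too.
- If a member of $P$ created $C$, that member held them earlier.
- Otherwise $P$ does not account for $C$, so $C$ was written in an earlier round. By (a), it was introduced by $P'$. Its addressee is in $P$, so its plaintext was scanned at that time.

In each case they are $\rho$-known.

For (a), consider a packet from $P$ scanned in round $\rho$, and use induction on its depth in the scan. If the packet is a message, its sender held the ciphertexts it lists. Otherwise it is the plaintext of a ciphertext that $P$ has just introduced, and hence accounts for. Then the ciphertexts it lists lie in $I$ or were held by a creator in $P$. So all listed ciphertexts are $\rho$-known, and $P$ accounts for any that had not been written before. $\square$

### 3.2 Step 1: Using Differential Obliviousness

**Lemma 3.3.** *Let $j\ne i$ be a user, and let $\mathbf y'$ be $\mathbf y$ with the inputs of $i,j$ exchanged. Let $F_j$ be the event that $|I|>b$ or some ciphertext in $I$ is addressed to $j$. For every set $V$ of border records,*
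$$\Pr[T\in V\mid\mathbf y]\le e^\epsilon\Pr[T\in V\mid\mathbf y']+\delta+\Pr[F_j\mid\mathbf y].$$

*Proof.* Let $P$ be the side not containing $j$. The adversary corrupts $P$ and the server, so it sees every message between the sides. It carries out the scan. This requires the plaintext of each ciphertext $C$ that is introduced by one side and addressed to the other.

If $C$ is addressed to $P$, the adversary decrypts it. Otherwise $P$ introduced $C$. If a member of $P$ created $C$, the plaintext is in that member's history. If not, then $C\in I$ by Lemma 3.2(a). The adversary then corrupts the addressee, who is in $P'$ and so is not $i$, and decrypts. It gives up if this would corrupt $j$ or exceed $b$ corruptions.

The adversary either gives up or obtains the true $T$, and it gives up only if $F_j$ occurs. Let it accept when it obtains a record in $V$, and apply Definition 2.1. $\square$

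### 3.3 Step 2: Using Correctness

**Lemma 3.4.** *For each ciphertext named in $(T,W)$, these records determine whether its creator is in $L$. They also contain the plaintext of every ciphertext that is created inside $L$ and decrypted outside $L$, or the reverse.*

*Proof.* For a ciphertext in $W$, the first claim holds by definition. Any other ciphertext in $T$ is outside $I$, so by Lemma 3.2(a) the side that introduced it also created it.

Now let $C$ be as in the second claim. Every ciphertext that $i$ holds but did not create occurs in a message that $i$ received. So if $i$ decrypts $C$, the plaintext is in $W$. Otherwise a member of some side $P$ decrypts $C$, and $P$ did not create it. If $C\in I$, the plaintext is again in $W$. If not, Lemma 3.2 shows that $P'$ introduced $C$. As $C$ is addressed to $P$, its plaintext is in $T$. $\square$

**Lemma 3.5.** *The pair $(T,W)$ determines the multiset of inputs of $L$.*

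*Proof.* Let $E,E'$ be executions of positive probability with the same $(T,W)$. Choose names so that the two executions share exactly the names appearing in $(T,W)$. Prescribe to each member of $L$ its history in $E'$, and to every other party its history in $E$.

Run the protocol with the prescribed inputs and coins, giving each new ciphertext the name it has in its creator's prescribed history. By the first claim of Lemma 3.4, no name is assigned twice. We show by induction on the operations that every party follows its prescribed history. It suffices to check what the parties receive and decrypt.

Messages within $L$ agree with $E'$, and messages within its complement agree with $E$. Messages between the two appear in $T$ or $W$, so they agree with both executions.

Suppose a member of $L$ decrypts $C$. If $C$ was created in $L$ in this run, it has the same plaintext as in $E'$. Otherwise it has the same plaintext as in $E$. In that case its name appears in both executions, and hence in $(T,W)$. By Lemma 3.4, it was created outside $L$ in $E'$ as well, and its plaintext is recorded in $(T,W)$. So its plaintext is the same in $E$ and $E'$. Decryptions outside $L$ are symmetric.

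This run has positive probability, and the server outputs the same multiset as in $E$. The inputs outside $L$ are those of $E$. By correctness, $L$ has the same multiset of inputs in $E'$ as in $E$. $\square$

### 3.4 Putting the Steps Together

We now prove Theorem 3.1. Let $\mu=\mathrm{cost}(\Sigma)/n$. Taking $c\le1/8$, we may assume that $\mu\le n$ and $\min\{|D|,n\}\ge8$. Put $q=\lfloor\min\{|D|,n\}/8\rfloor$.

**The experiment.** Choose $\mathbf y\in D^n$ uniformly and run $\Sigma$. Independently, choose uniformly random *roles*: the pivot $i$, the sides, and distinct users $\ell_1,\dots,\ell_q\in L$ and $r_1,\dots,r_q\in R$.

Call pair $s$ *clean* if the values $y_{\ell_s},y_{r_s}$ differ from each other and from all values in the other pairs. This has probability at least $1-4q/|D|\ge1/2$. Let $Z$ consist of the roles, the inputs outside the pairs, and the unordered pairs $\{y_{\ell_s},y_{r_s}\}$. Let $X_s=y_{\ell_s}$ if pair $s$ is clean, and $X_s=\bot$ otherwise. Given $Z$, each $X_s$ takes at most two values. By Lemma 3.5, $X=(X_1,\dots,X_q)$ is a function of $(T,W,Z)$.

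Let $M$ be the total size of all messages, and $M_i$ the total size of those sent or received by $i$. Then $\mathbb E[M_i]\le2\mu$ and $|I|\le M_i/\kappa$. Given $i$ and the execution, each of $\ell_s,r_s$ is uniform among the other users. Therefore
$$\phi:=\Pr[F_{\ell_s}\cup F_{r_s}]\le\frac{2\mu}{\kappa}\left(\frac1{b+1}+\frac2{n-1}\right).$$
If $\phi>e^{-2\epsilon}/24$, then $\mu\ge e^{-2\epsilon}\kappa\min\{b+1,n-1\}/144$ and we are done. So assume $\phi\le e^{-2\epsilon}/24$.

**The entropy of $X$ is large.** Fix $s$. Starting from $\mathbf y^0=\mathbf y$, exchange the input of $i$ with that of $\ell_s$, then $r_s$, then $\ell_s$, to obtain $\mathbf y^1,\mathbf y^2,\mathbf y^3$. On the users $(i,\ell_s,r_s)$ this acts as
$$(z,u,v)\to(u,z,v)\to(v,z,u)\to(z,v,u).$$
Each $\mathbf y^k$ is uniform and independent of the roles. For fixed roles and $\mathbf y$, let $f_k$ be the probability of $F_{\ell_s}\cup F_{r_s}$ on input $\mathbf y^k$. Then $\mathbb E[f_k]=\phi$. Three applications of Lemma 3.3 give
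$$\Pr[T\in V\mid\mathbf y^0]\le e^{3\epsilon}\Pr[T\in V\mid\mathbf y^3]+e^{2\epsilon}(3\delta+f_0+f_1+f_2).\tag{1}$$

Consider the best guess of $X_s$ from $(T,Z,X_{-s})$, where $X_{-s}$ omits coordinate $s$. The map $\mathbf y^0\mapsto\mathbf y^3$ is a bijection that preserves $Z$ and $X_{-s}$, and it changes $X_s$ when pair $s$ is clean. For a clean pair, let $V$ be the set of records on which the guess is right for $\mathbf y^0$. On these records it is wrong for $\mathbf y^3$. Averaging (1) gives
$$\Pr[\text{clean and right}]\le e^{3\epsilon}\Pr[\text{clean and wrong}]+3e^{2\epsilon}(\delta+\phi).$$
The last term is at most $1/4$, and the two probabilities sum to at least $1/2$. So the guess is wrong with probability at least $e^{-3\epsilon}/8$.

The binary entropy of $p$ is at least $2\min\{p,1-p\}$. By the chain rule,
$$H(X\mid T,Z)\ \ge\ \sum_{s=1}^qH(X_s\mid T,Z,X_{-s})\ \ge\ q\,e^{-3\epsilon}/4.\tag{2}$$

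**The entropy of $X$ is small.** Let $\tilde W=W$ if $M\le n^3$, and $\tilde W=\bot$ otherwise. The latter has probability at most $1/n$, so $H(X\mid T,Z,\tilde W)\le q/n\le1$.

If $M\le n^3$, all names in $(T,W)$ are at most $n^3$. Unfold each message of $i$ into a tree of packets. Each node can be described by its bit string, in self-delimiting form, and $O(\kappa)$ further bits. These give the tree structure and, as applicable, the name, addressee, creator bit, round, sender, and receiver. So $\tilde W$ has a prefix-free encoding of length $O(M_i+1)$, and
$$H(X\mid T,Z)\le H(\tilde W)+1=O(\mu+1).\tag{3}$$
Comparing (2) and (3), and using $q\ge\min\{|D|,n\}/16$, proves Theorem 3.1. $\square$

### 3.5 Extending to Static Corruptions

A static adversary can guess the adaptive corruptions. The guess increases $\delta$ and leaves $\epsilon$ unchanged.

**Lemma 3.6.** *Let $\Sigma$ be $(\epsilon,\delta)$-DO for $t$ static corruptions.*

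*(a) If $\delta=0$, then $\Sigma$ is $(\epsilon,0)$-DO for $t$ adaptive corruptions.*

*(b) If $t\ge(1/2+\gamma)n$ with $0<\gamma<1/2$, and $b\le\gamma n/2$, then $\Sigma$ is $(\epsilon,(2/\gamma)^b\delta)$-DO against $(n/2,b)$-adversaries.*

*Proof.* Fix $i,j$ and an adversary $\mathcal A$, which we may take to be deterministic.

(a) The event that $\mathcal A$ corrupts exactly the set $A$ and accepts is determined by the view of $A$ and the server. Apply the static guarantee to this event and sum over $A$.

(b) Let $U$ be the set of users other than $i,j$ that are not initially corrupted. Choose a uniform subset $B\subseteq U$ of size $\min\{\lfloor\gamma n\rfloor,|U|\}$. Every $S\subseteq U$ with $|S|\le b$ has $p_S:=\Pr[S\subseteq B]\ge(\gamma/2)^b$.

The static adversary corrupts the initial set and $B$, runs $\mathcal A$, and rejects if $\mathcal A$ asks for a user outside $B$. If $\mathcal A$ accepts after adaptively corrupting $S$, it accepts with probability $(\gamma/2)^b/p_S$. On every input, its acceptance probability is exactly $(\gamma/2)^b$ times that of $\mathcal A$. Apply the static guarantee for each $B$, average, and divide by $(\gamma/2)^b$. $\square$

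**Theorem 3.7.** *Let $0<\gamma<1/2$ and $\delta\le e^{-2\epsilon}/24$. Let $\Sigma$ be a shuffle protocol with ideal encryption that is $(\epsilon,\delta)$-DO for $t\ge(1/2+\gamma)n$ static corruptions. Then*
$$\mathrm{cost}(\Sigma)\ge c\,e^{-3\epsilon}\,n\cdot\min\{|D|,\ \gamma n/2,\ \kappa\lambda\}-n,\qquad\lambda=\frac{\ln(1/(24\delta))-2\epsilon}{\ln(2/\gamma)},$$
*where $\lambda=\infty$ if $\delta=0$.*

*Proof.* Apply Lemma 3.6(b) with $b=\lfloor\min\{\gamma n/2,\lambda\}\rfloor$, and then Theorem 3.1. $\square$

## 4 Two Differentially Oblivious Shuffle Protocols

Section 4.1 shows that the dependence on $|D|$ in our bounds is nearly optimal. Section 4.2 shows that the adaptive bound needs a corrupted majority. Throughout, $|D|\le n$ and $\kappa=O(\log n)$. Neither protocol uses encryption.

Both protocols sum the users' unit vectors using cancelling pads on a sparse graph, as in secure aggregation [6]. As in almost-everywhere secure computation [16], a fixed graph protects most honest parties.

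**Lemma 4.1.** *For every $\beta\in(0,1)$ and $N$, there is a graph with $N$ vertices and $O(N/\beta^2)$ edges with the following property. Every set $H$ of at least $3\beta N$ vertices induces a component that misses fewer than $\beta N$ vertices of $H$.*

*Proof.* Choose $\lceil2N/\beta^2\rceil$ random pairs as edges. Two given disjoint sets of size at least $\beta N$ have no edge between them with probability at most $e^{-2N}$. There are at most $3^N$ choices of the two sets, so some graph joins them all.

If every component of $H$ were smaller than $\beta N$, some union of components would have size in $[\beta N,2\beta N)$. It would then be joined to the rest of $H$, a contradiction. So some component has size at least $\beta N$, and the rest of $H$ must be smaller than $\beta N$. $\square$

### 4.1 A Protocol with $\delta=0$

**Theorem 4.2.** *For every constant $\alpha<1$, every $\epsilon>0$, and $|D|\le n$, there is a two-round shuffle protocol that is $(\epsilon,0)$-DO for $\alpha n$ static or adaptive corruptions. Its cost is $O(n|D|\log n\cdot\log(2+1/\epsilon))$.*

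Put $\beta=(1-\alpha)/3$, $s=\lceil\beta n\rceil$, and $p=e^{-\epsilon/4}$. Place the graph of Lemma 4.1 on the users. Let $\nu$ be the law of the difference of two independent Pólya variables with generating function $((1-p)/(1-pz))^{1/s}$. A sum of $s$ independent samples from $\nu$ is a difference of two geometric variables, so it has mass proportional to $p^{|x|}$ at $x$. This way of splitting noise is used for private summation in [5]; here the noise cancels. Let $\mathbf e_y$ be the unit vector at $y$. Arithmetic is in $\mathbb Z_{n+1}^D$.

> **Round 1:** Along each edge, one endpoint sends the other a uniform pad. For all $i,j$, user $i$ draws a mask $r_{ij}$ with independent coordinates from $\nu$, and sends its nonzero coordinates, if any, to $j$.
>
> **Round 2:** User $i$ computes $\mathbf e_{y_i}-\sum_jr_{ij}+\sum_jr_{ji}$, adds the pads it sent, subtracts the pads it received, and sends the result to the server.
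>
> **Output:** The sum of these messages, which is the histogram of the inputs.

Figure 1: A shuffle protocol with $\delta=0$.

*Proof of Theorem 4.2.* A sample from $\nu$ is nonzero with probability at most
$$2\left(1-(1-p)^{1/s}\right)\le(2/s)\ln(1+4/\epsilon).$$
This gives the cost.

Fix a static coalition. By Lemma 4.1, the honest users contain a connected set $G$ of size at least $s$. Reveal to the adversary all pads except those on edges inside $G$. For each honest $i$, also reveal
$$\Lambda_i=\Big(\mathbf e_{y_i}-\sum_jr_{ij},\ (r_{ij})_{j\notin G}\Big).$$
Together with the coalition's inputs and coins, these determine the second-round messages of all users outside $G$. The pads on a spanning tree of $G$ make the remaining second-round messages uniform subject to the output. So the view can be sampled from the output, the coalition's inputs, and the $\Lambda_i$.

The $\Lambda_i$ are independent, and each contains at least $s$ unrevealed masks. Changing $y_i$ shifts two coordinates by one, so it changes the probability of any value of $\Lambda_i$ by a factor of at most $p^{-2}=e^{\epsilon/2}$. An exchange changes two inputs and preserves the output. This proves the static claim, and Lemma 3.6(a) gives the adaptive one. $\square$

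### 4.2 A Subquadratic Protocol for an Honest Majority

**Theorem 4.3.** *For every constant $\alpha<1/2$, every $\delta\in[2^{-n},1/2]$, and $|D|\le n$, there is a constant-round shuffle protocol that is $(0,\delta)$-DO for $\alpha n$ adaptive corruptions. Its cost is $O(n|D|^{3/4}\log n\cdot\log(n/\delta))$.*

As in Blinder [1], we write each input as an outer product of two shared unit vectors. We combine this with committees [7], packed secret sharing [15], and batched generation of randomness [13]. Users reach the committees only through secretly chosen agents, so that an adaptive adversary does not know which committees to attack.

**Committees.** Put
$$\beta=(1/2-\alpha)/5,\quad g_0=\lceil\beta^{-3}\rceil,\quad g=\max\{g_0,\lceil|D|^{1/4}\rceil\},\quad N=\lceil g_0n/g\rceil\le n.$$
Let $\tau=\lfloor(\alpha+\beta)g\rfloor$ and $w=\lfloor\beta g\rfloor$, so that $2(\tau+w)<g$.

There are $N$ committees of $g$ seats each, and a user may fill several seats. A committee is *bad* for a set $A$ if $A$ fills more than $\tau$ of its seats. Fix a seating in which every $A$ with $|A|\le\alpha n$ has fewer than $\beta N$ bad committees. One exists because, by Hoeffding's inequality, a random seating fails with probability at most $2^n2^Ne^{-2\beta^3gN}<1$. Separately, *attach* each user to one committee, with at most $2n/N$ users per committee.

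Place the graph of Lemma 4.1 on the committees. Those that are not bad contain a component $\mathcal G(A)$ of more than $(1-2\beta)N$ committees. Let $A^*$ consist of $A$ and all users attached outside $\mathcal G(A)$. Then
$$|A^*|\le(\alpha+4\beta)n=(1/2-\beta)n.$$
Since $\mathcal G(A)$ always contains a majority of the committees, it can only shrink as $A$ grows. Thus $A^*$ can only grow.

**Encoding.** Let $m=2d+1=O(\log(n/\delta))$ be large enough that $n2^{-6m}+2e^{-2\beta^2m}\le\delta$. Work in a prime field $\mathbb F$ of size $O(n)$, larger than $n$, $m$, and $g+w$. Put $h=\lceil\sqrt{|D|}\rceil$ and identify inputs with cells $(a,a')$ of an $h\times h$ matrix. Cut its columns into $Q=h\lceil h/w\rceil$ *blocks* of $w$ entries, padding with zeros.

Fix $g$ seat points and $w$ secret points in $\mathbb F$, all distinct. Let $\Phi:\mathbb F^g\to\mathbb F^w$ map the values of a polynomial of degree less than $g$ at the seat points to its values at the secret points. By interpolation, $\Phi$ remains onto when restricted to vectors supported on any $w$ seats.

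> **Stage 1:** A user with input $(a,a')$ Shamir-shares $\mathbf e_a$ and $\mathbf e_{a'}$ with degree $d$ into $m$ shares each. It scales the shares of $\mathbf e_a$ by Lagrange coefficients, obtaining pairs with $\sum_ku_kv_k^{\top}=\mathbf e_a\mathbf e_{a'}^{\top}$. It sends each pair to an independent, uniformly chosen user, its *agent*. Each agent pads its list with zero pairs to length $8m$, and sends any excess to the server.
>
> **Stage 2:**
> 1. Each agent shares every pair $(u,v)$ in its list with the committee it is attached to, using random polynomials of degree less than $\tau+w$. Each length-$w$ piece of $u$ is placed at the secret points of one polynomial. Each entry of $v$ is placed at all secret points of another.
> 2. The seats multiply and add their shares. For each block, a committee now holds a vector in $\mathbb F^g$ whose image under $\Phi$ is that block of its agents' total $\sum uv^\top$.
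> 3. Each seat deals $\lceil Q/(g-\tau)\rceil$ uniform elements of $\ker\Phi$, one coordinate per seat. The committee applies a $(g-\tau)\times g$ Vandermonde matrix to each batch of $g$ elements, one from each dealer. It adds one resulting element to each block's vector.
> 4. For each edge and block, corresponding seats of the two committees share a uniform pad. One adds it and the other subtracts it. All seats send their values to the server.
>
> **Output:** The server applies $\Phi$, sums over the committees, and adds $uv^\top$ for each excess pair.

Figure 2: A shuffle protocol for an honest majority.

The protocol is always correct, since the products have degree less than $g$. It sends
$$O\big(nmhg+N(Qg+g^2)\big)=O\big(nm|D|^{3/4}\big)$$
field elements, which gives the stated cost.

### 4.3 Analysis of Obliviousness

**Lemma 4.4.** *Fix $A$ with $|A|\le\alpha n$, and fix agents' lists with no excess. The distribution of the view of $A$ and the server in Stage 2 depends only on the output and the lists of $A^*$.*

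*Proof.* Reveal the polynomials of the agents in $A^*$, and everything seen by seats of committees outside $\mathcal G(A)$. Of any other agent's polynomials, the adversary sees at most $\tau$ evaluations each, and these are uniform. What it sees of the dealt elements and the pads is independent of the lists.

These data determine all messages to the server except those from the honest seats $H_J$ of committees $J\in\mathcal G(A)$. Condition on the data and on all the agents' polynomials. For each block, the remaining messages form a vector $(z_J)\in\prod_J\mathbb F^{H_J}$. It is masked by independent uniform elements of two kinds of subspace.

- For each $J$, the subspace $\ker\Phi\cap\mathbb F^{H_J}$. To see this, fix the elements dealt by all seats other than $g-\tau$ honest ones. The Vandermonde outputs are an invertible function of the rest, applied seat by seat. So they are independent and uniform given their corrupted coordinates.
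- For each edge $\{J,J'\}$ inside $\mathcal G(A)$, the vectors equal to $x$ at $J$ and $-x$ at $J'$, with $x$ supported on $H_J\cap H_{J'}$.

Since $|H_J\cap H_{J'}|\ge g-2\tau\ge w$, the second kind can move any value of $\Phi$ across an edge. Using a spanning tree, the two kinds together span all $(z_J)$ with $\sum_J\Phi(z_J)=0$. So the remaining messages are uniform subject to the output. $\square$

*Proof of Theorem 4.3.* Fix the exchanged users $i,j$ and a deterministic adversary. By a Chernoff bound, except with probability $n2^{-6m}$, the other users send at most $6m$ pairs to each agent. Fix their Stage 1 coins so that this holds. Then there is no excess, whatever $i$ and $j$ do.

Say that one of the $2m$ pairs of $i$ and $j$ is *hit* by $A$ if its agent is in $A^*$. The output is fixed. So by Lemma 4.4, the distribution of the view of $A$ and the server depends on these $2m$ pairs only through the agents and contents of the hit ones.

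Let $A_0\subseteq A_1\subseteq\cdots$ be the adversary's successive coalitions. Whether its first $k$ choices form a given sequence is determined by the view of that sequence and the server. Therefore, given its view at step $k$ and the pairs hit so far, the agents of the unhit pairs are independent and uniform outside $A_k^*$. The next set $A_{k+1}^*\supseteq A_k^*$ is determined by that view.

We may thus list the users one at a time as they enter $A^*$, with each unhit pair equally likely to be at any unlisted user. The list has length at most $(1/2-\beta)n$. So for each of $i$ and $j$, the final number of hit pairs is stochastically dominated by $\mathrm{Bin}(m,1/2-\beta)$. Except with probability $2e^{-2\beta^2m}$, at most $d$ pairs of each are hit.

Any $d$ pairs of one user are uniform, whatever its input. Hence, for each final coalition and view, the probability of obtaining that view with at most $d$ hits for each of $i,j$ is unchanged by exchanging $y_i$ and $y_j$. Summing over accepting views, the two acceptance probabilities differ by at most $n2^{-6m}+2e^{-2\beta^2m}\le\delta$. $\square$

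## References

[1] I. Abraham, B. Pinkas, and A. Yanai. Blinder: Scalable, robust anonymous committed broadcast. *ACM CCS*, 2020.

[2] M. Ando, A. Lysyanskaya, and E. Upfal. On the complexity of anonymous communication through public networks. *ITC*, 2021.

[3] B. Balle, J. Bell, and A. Gascón. Amplification by shuffling without shuffling. *ACM CCS*, 2023.

[4] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. *Crypto*, 2019.

[5] B. Balle, J. Bell, A. Gascón, and K. Nissim. Private summation in the multi-message shuffle model. *ACM CCS*, 2020.

[6] J. Bell, K. Bonawitz, A. Gascón, T. Lepoint, and M. Raykova. Secure single-server aggregation with (poly)logarithmic overhead. *ACM CCS*, 2020.

[7] G. Bracha. An $O(\log n)$ expected rounds randomized Byzantine generals protocol. *J. ACM*, 1987.

[8] E. Boyle, R. Cohen, D. Data, and P. Hubáček. Must the communication graph of MPC protocols be an expander? *Crypto*, 2018.

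[9] R. Canetti, I. Damgård, S. Dziembowski, Y. Ishai, and T. Malkin. Adaptive versus non-adaptive security of multi-party protocols. *J. Cryptology*, 2004.

[10] N. Chandran, W. Chongchitmate, J. Garay, S. Goldwasser, R. Ostrovsky, and V. Zikas. The hidden graph model: Communication locality and optimal resiliency with adaptive faults. *ITCS*, 2015.

[11] B. Chor and E. Kushilevitz. A communication-privacy tradeoff for modular addition. *Information Processing Letters*, 1993.

[12] I. Damgård, K. G. Larsen, and J. B. Nielsen. Communication lower bounds for statistically secure MPC, with or without preprocessing. *Crypto*, 2019.

[13] I. Damgård and J. B. Nielsen. Scalable and unconditionally secure multiparty computation. *Crypto*, 2007.

[14] D. Dolev and A. Yao. On the security of public key protocols. *IEEE Trans. Information Theory*, 1983.

[15] M. Franklin and M. Yung. Communication complexity of secure computation. *STOC*, 1992.

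[16] J. Garay and R. Ostrovsky. Almost-everywhere secure computation. *Eurocrypt*, 2008.

[17] S. D. Gordon, J. Katz, M. Liang, and J. Xu. Spreading the privacy blanket: Differentially oblivious shuffling for differential privacy. *ACNS*, 2022.

[18] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

[19] M. Zhou and E. Shi. The power of the differentially oblivious shuffle in distributed privacy mechanisms. Cryptology ePrint Archive, Paper 2022/177.

[20] M. Zhou, E. Shi, T.-H. H. Chan, and S. Maimon. A theory of composition for differential obliviousness. *Eurocrypt*, 2023.
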